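# Constant versus affine Krasovskii matrices in the delay range stability analysis of coupled differential-difference systems with one pointwise delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng and Nguang test the stability of a coupled differential-difference system (CDDS) over a range of delays with a Krasovskii functional whose matrices are polynomial in the delay. One system can be written as a CDDS in many ways, and we ask which degree remains necessary when the representation may be chosen. We answer this for systems and representations with one pointwise delay, a stable difference part and no distributed terms, allowing any Legendre order. Degree one always suffices: after a change of variables with delay-independent coefficients, every system that is stable on a compact range of positive delays passes the test with one affine and two constant matrices. Degree zero does not suffice: for every range, some stable scalar system fails the constant-matrix test in all its representations. Whether a successful representation exists can be decided one characteristic root at a time. For systems that are stable at zero delay, this yields an explicit formula for the supremal delay margin that constant matrices can certify.

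*Keywords:* Coupled differential-difference systems, Range stability, Converse theorems, Realization, Delay margin

## 1. Introduction

The stability of a linear delay system can be studied through its characteristic roots or through a Krasovskii functional (Hale & Verduyn Lunel, 1993; Gu & Liu, 2009). Functionals built from Legendre moments give a hierarchy of linear matrix inequalities (LMIs) (Seuret & Gouaisbaut, 2015). For a retarded system with a known delay, this hierarchy is asymptotically necessary (Bajodek *et al.*, 2022).

For a constant delay that is only known to lie in $[r_1,r_2]$, Feng & Nguang (2018) let the matrices $P,S,U$ of the functional depend polynomially on it. In their experiments constant matrices do poorly, while an affine $P$ with constant $S,U$ recovers the stability intervals to the reported precision. General theory does not predict so low a degree. Polynomial solutions of parameter-dependent LMIs exist, but with no bound on the degree (Bliman, 2004). For systems without delay, the degree bounds of Zhang *et al.* (2010) grow with the dimension, and the construction of Seiler *et al.* (2009) has rational quadratic dependence on the uncertainty. Dasgupta *et al.* (1994) obtain multi-affine Lyapunov matrices by augmenting the state, but for uncertainty of rank one.

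Feng and Nguang first rewrite each of their examples as a CDDS, and this rewriting is far from unique. For switched and parameter-varying systems, a suitable realization can create a common Lyapunov function (Hespanha & Morse, 2002; Blanchini *et al.*, 2010). Those realizations depend on the parameter, whereas the coefficients of our representations may not depend on the delay. We therefore ask whether the need for delay-dependent matrices belongs to the system or to its representation. We know of no earlier treatment of this question.

For stability with one pointwise delay, we prove that the worst-case degree, minimized over representations and Legendre orders, is exactly one (Theorems 1 and 3). We also characterize the systems for which degree zero can be reached (Theorem 2). The characterization becomes explicit for systems stable at zero delay when $r_1\downarrow0$ (Theorem 4).

Several ingredients are borrowed. The separation argument in Theorem 1 adapts that of Meinsma *et al.* (1997), and the passage from a causal multiplier to an affine certificate follows Dasgupta *et al.* (1994). Replacing a delay by a first-order all-pass function goes back to Rekasius (1980), and Middleton & Miller (2007) used all-pass factors to bound delay margins. The new ingredients are a multiplier that is periodic in frequency, a mean value inequality valid in every representation, and a Banach algebra argument that assembles certificates from individual roots.

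Section 2 formulates the problem and Section 3 collects the tools. Section 4 contains the main results, and Section 5 gives two exactly solvable examples.

**Notation**

We write $X^*$ for the conjugate transpose, $\operatorname{He}X=(X+X^*)/2$, and $\rho(X)$ for the spectral radius. The symbols $\oplus$, $\otimes$ and $\mathbf{Col}$ denote the diagonal sum, the Kronecker product and stacking. Real quadratic forms are extended to complex vectors as Hermitian forms. The ring of real (complex) rational functions without poles in $|\zeta|\le1$ is $\mathcal R$ ($\mathcal R_{\mathbb C}$). Logarithms are principal. For $\operatorname{Re}s>0$, the Poisson mean of a bounded function $g$ is
$$\langle g\rangle_s=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}s}{|s-i\omega|^2}\,g(\omega)\,d\omega .$$

## 2. Problem Formulation

Consider the CDDS
$$\dot x(t)=A_1x(t)+A_2y(t-r),\qquad y(t)=A_4x(t)+A_5y(t-r),\tag{1}$$
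with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^\nu$ and $\rho(A_5)<1$. The constant delay lies in $\mathcal I=[r_1,r_2]$, where $0<r_1<r_2$. The *symbol* of (1) is
$$M(\zeta)=A_1+\zeta A_2(I-\zeta A_5)^{-1}A_4 .$$
Every square matrix over $\mathcal R$ is the symbol of such a system.

A *root* of $M$ is a pair $(s,\zeta)$ with $|\zeta|\le1$ and $\det(sI-M(\zeta))=0$. We call $M$ *stable at $r$* if it has no root $(s,e^{-sr})$ with $\operatorname{Re}s\ge0$. For (1) this is equivalent to exponential stability. We use the same terms for matrices over $\mathcal R_{\mathbb C}$.

The function $\det(sI-M(e^{-sr}))/(s+1)^n$ tends to $1$ at infinity in $\operatorname{Re}s\ge0$. By the argument principle, a continuous deformation of $M$ and $r\ge0$ can therefore destroy stability only through a root with imaginary $s$.

Let $\ell_0,\dots,\ell_d$ be the Legendre polynomials on $[-1,0]$ with $\ell_k(0)=1$. Put $L=\mathbf{Col}_{k=0}^d\,\ell_k\otimes I_\nu$, define the constant matrix $\widehat L$ by $L'=\widehat LL$, and let $\mathsf D_d=\bigoplus_{k=0}^d(2k+1)$. The functional of Feng & Nguang (2018), with constant $S,U$, is
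$$V=\begin{bmatrix}x\\W\end{bmatrix}^{\!\top}\!P(r)\begin{bmatrix}x\\W\end{bmatrix}+\int_{-r}^0y^\top(t+\tau)\big[rS+(\tau+r)U\big]y(t+\tau)\,d\tau,\tag{2}$$
where $W=\mathbf{Col}_{k=0}^dW_k=\int_{-r}^0L(\tau/r)y(t+\tau)\,d\tau$. Throughout, $a$ abbreviates $A_4\xi+A_5b$. Define
$$\Psi_P(\xi,x,b,W)=2\begin{bmatrix}x\\W\end{bmatrix}^{\!\top}\!P\begin{bmatrix}A_1\xi+A_2b\\L(0)a-L(-1)b-\widehat LW\end{bmatrix}+a^\top(S+U)a-b^\top Sb-W^\top(\mathsf D_d\otimes U)W .$$
For $U\succeq0$, Bessel's inequality gives $r\dot V\le\Psi_{P(r)}(rx,x,ry(t-r),W)$. After scaling by $r$, conditions (34) and (38) of that paper, without inputs and outputs, require for all $r\in\mathcal I$ that
$$\Psi_{P(r)}(rx,x,b,W)<0\quad\text{for all }(x,b,W)\ne0,\tag{3}$$
$$P(r)+\big[\mathsf O_n\oplus(\mathsf D_d\otimes S)\big]\succ0,\qquad S\succeq0,\qquad U\succeq0.\tag{4}$$
As shown there, these conditions imply stability on $\mathcal I$.

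**Definition 1.** System (1) passes the *constant test* on $\mathcal I$ if (3)–(4) hold for some $d$ with constant $P,S,U$. It passes the *affine test* if they hold for some $d$ with $P$ affine in $r$ and $S,U$ constant.

**Definition 2.** A system of the form (1), of any dimensions and with symbol $\widetilde M$, is a *representation* of (1) if there are matrices $B,C$ over $\mathcal R$ with
$$C(\zeta)\big(sI-\widetilde M(\zeta)\big)^{-1}B(\zeta)=\big(sI-M(\zeta)\big)^{-1}.\tag{5}$$

Every root of $M$ is a root of $\widetilde M$, since otherwise (5) would invert $sI-M(\zeta)$ at that root. A test passed by a representation therefore proves the stability of (1).

The definition allows extra states and extra delay channels. It also allows the *change of variables* $\tilde x(t)=\sum_kT_kx(t-kr)$, where the real polynomial matrix $T(\zeta)=\sum_kT_k\zeta^k$ is invertible on $|\zeta|\le1$. In that case $\widetilde M=TMT^{-1}$, so $n$ and the roots are unchanged.

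**Problem 1.** Which systems have a representation that passes the affine test, and which have one that passes the constant test?

## 3. Preliminaries

*3.1. Known results*

**Lemma 1.**

(a) *(Strict Kalman–Yakubovich–Popov lemma; Rantzer, 1996; Balakrishnan & Vandenberghe, 2003.) Let $A,B$ be real and let $q(v,u)$ be a real quadratic form. Suppose $q>0$ at all nonzero complex $(v,u)$ such that $v=0$ or $i\theta v=Av+Bu$ for some real $\theta$. Then $q-2v^\top P(Av+Bu)$ is positive definite for some real symmetric $P$.*

*Suppose instead that $\rho(A)<1$ and that $q>0$ at all nonzero $(v,u)$ with $e^{i\theta}v=Av+Bu$ for some real $\theta$. Then $q-(Av+Bu)^\top S(Av+Bu)+v^\top Sv$ is positive definite for some real symmetric $S$.*

(b) *(Projection lemma; Gahinet & Apkarian, 1994.) If a real quadratic form $q(v)$ is negative definite on $\ker E_1$ and on $\ker E_2$, then $q-(E_1v)^\top\Pi E_2v$ is negative definite for some real $\Pi$.*

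(c) *(Krein, 1947.) A symmetric contraction from a subspace of $\mathbb C^k$ into $\mathbb C^k$ extends to a Hermitian contraction of $\mathbb C^k$.*

(d) *(Ostrowski; Horn & Johnson, 1985, Theorem 4.5.9.) Let $\Theta,R$ be Hermitian with $r_1I\preceq R\preceq r_2I$. Every eigenvalue of $R^{-1/2}\Theta R^{-1/2}$ equals $\theta/r$ for an eigenvalue $\theta$ of $\Theta$ and some $r\in\mathcal I$.*

(e) *(Canonical factorization; Clancey & Gohberg, 1981, Chapter II.) Let $\Pi$ be a real Laurent polynomial matrix with $\operatorname{He}\Pi\succ0$ on the unit circle. Then $\Pi=T^*N$ on the circle, where $T,N$ are real polynomial matrices invertible on $|\zeta|\le1$.*

In (e), the factors are polynomial by comparison of Fourier coefficients. They are real because the factorization with $T(0)=I$ is unique.

*3.2. Multipliers*

For a square matrix $M$ over $\mathcal R_{\mathbb C}$, consider the relation
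$$i\theta x=M(\zeta)\xi,\qquad\zeta=e^{-i\theta},\qquad\theta\in\mathbb R.\tag{6}$$
Let $\mathcal K(M)$ consist of the triples $(\zeta,\xi,x)$ with $|\zeta|=1$ and $|\xi|^2+|x|^2=1$ such that $x=0$ or (6) holds for some $\theta$. This set is compact, because $|\theta|\to\infty$ forces $x\to0$.

A *multiplier* of $M$ is a continuous matrix function $\Pi$ on the unit circle such that
$$Q_\Pi:=\operatorname{Re}\,(\xi-r_1x)^*\Pi(\zeta)(\xi-r_2x)>0\quad\text{on }\mathcal K(M).\tag{7}$$
Taking $x=0$ shows that $\operatorname{He}\Pi\succ0$. A multiplier excludes roots $(i\omega,e^{-i\omega r})$ with $r\in\mathcal I$. Indeed, such a root gives a solution of (6) with $\theta=\omega r$ and $\xi=rx$, at which $Q_\Pi\le0$.

Let $\mathcal C$ be the class of square matrices over $\mathcal R_{\mathbb C}$ that are stable on $\mathcal I$ and have a constant multiplier. It is closed under diagonal sums, constant similarities and conjugation of coefficients. If $M$ is real, then $\overline{\Pi(\bar\zeta)}$ is a multiplier whenever $\Pi(\zeta)$ is. By averaging, a constant or Laurent polynomial multiplier of a real $M$ can be taken real.

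For system (1), call $(\xi,x,b,W_0)$ *harmonic* if (6) holds with
$$b=\zeta a,\qquad W_0=a\int_{-1}^0e^{i\theta\sigma}d\sigma .$$
At such a point $a=(I-\zeta A_5)^{-1}A_4\xi$.

**Lemma 2.** *Let (1) be stable on $\mathcal I$, and let $q_1,q_2$ be real quadratic forms in $(\xi,x,b,W_0)$ with the following properties.*

(i) *For some $\epsilon>0$, both satisfy $q_j\ge\epsilon(|\xi|^2+|x|^2)$ at all harmonic points.*

(ii) *They coincide when $x=0$ and $W_0=0$, and vanish when also $\xi=0$.*

(iii) *$(r_2-r)q_1+(r-r_1)q_2\le0$ whenever $\xi=rx$ and $r\in\mathcal I$.*

*Then (1) passes the affine test. If $q_1=q_2$, it passes the constant test.*

*Proof.* See Appendix A. □

**Lemma 3.** *System (1) passes the constant test if and only if its symbol belongs to $\mathcal C$.*

*Proof.* If $M\in\mathcal C$, apply Lemma 2 with $q_1=q_2=Q_\Pi$ for a real constant multiplier $\Pi$.

Conversely, (3) at $r_1$ and $r_2$, together with Lemma 1(b), gives a constant $\Pi$ for which $\Psi_P-Q_\Pi$ is negative definite. We have $\Psi_P\ge0$ when $x$, $b$ and $W$ vanish. The same holds at a harmonic point completed by $W=\int_{-1}^0L(\sigma)e^{i\theta\sigma}a\,d\sigma$. There the $P$ term is zero, the $S$ terms cancel, and the $U$ terms have a nonnegative sum by Bessel's inequality. This proves (7). □

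*3.3. First-order all-pass functions*

For $\operatorname{Re}\mu>0$ and $\operatorname{Re}s\ge0$, define
$$\psi_\mu(s)=\frac{1-\bar\mu s}{1+\mu s},\qquad\Lambda(s,\mu)=\operatorname{Re}\frac{2\log(1+\mu s)}{s},\qquad\tau_\mu(\omega)=\Lambda(i\omega,\mu),\tag{8}$$
with the value at $s=0$ given by continuity. Let $\mathcal H$ be the set of complex polynomials $h$ with $h(1)=0$ and $\frac{d}{d\theta}\operatorname{Im}h(e^{-i\theta})\le1$. Its members satisfy
$$\theta^{-1}\operatorname{Im}h(e^{-i\theta})\le1\qquad(\theta\ne0).\tag{9}$$
Finally, put $h_\beta(\zeta)=2\log(1-e^{i\beta})-2\log(1-\zeta e^{i\beta})$ for $0<\beta<2\pi$.

**Lemma 4.** *Let $\operatorname{Re}s>0$.*

(a) *$\psi_\mu(i\omega)=e^{-i\omega\tau_\mu(\omega)}$, $\;0<\tau_\mu\le2|\mu|^2/\operatorname{Re}\mu$, and $\langle\tau_\mu\rangle_s=\Lambda(s,\mu)$.*

(b) *The map $\mu\mapsto\psi_\mu(s)$ is a homeomorphism of $\operatorname{Re}\mu>0$ onto the open unit disc.*

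(c) *On $\{|\zeta|\le1,\ \zeta\ne e^{-i\beta}\}$, the function $h_\beta$ is a pointwise limit of members of $\mathcal H$. These can be taken real if $\beta=\pi$.*

(d) *$\Lambda(s,\mu)=\max_\beta\operatorname{Re}\big[h_\beta(\psi_\mu(s))/s\big]$.*

*Proof.* (a) We have $\omega\tau_\mu(\omega)=2\arg(1+i\mu\omega)$. Its derivative is $2\operatorname{Re}\mu/|1+i\mu\omega|^2$, and $|1+i\mu\omega|\ge\operatorname{Re}\mu/|\mu|$. The last claim holds because $\Lambda(\cdot,\mu)$ is bounded and harmonic.

(b) This follows from $(1+\psi_\mu)/(1-\psi_\mu)=(s^{-1}+i\operatorname{Im}\mu)/\operatorname{Re}\mu$.

(c) We have $h_\beta=2\sum_{k\ge1}e^{ik\beta}(\zeta^k-1)/k$. A Cesàro mean $h$ of this series satisfies $\frac d{d\theta}\operatorname{Im}h(e^{-i\theta})=1-F(\beta-\theta)$, where $F\ge0$ is a Fejér kernel.

(d) For $h\in\mathcal H$, the function $\operatorname{Re}[h(\psi_\mu(s))/s]$ is bounded and harmonic. Its boundary values are at most $\tau_\mu$ by (9), so it is at most $\Lambda$. By (c) the same bound holds for $h_\beta$. Equality holds when $e^{i\beta}=-\mu/\bar\mu$, because then $(1-e^{i\beta})/(1-\psi_\mu(s)e^{i\beta})=1+\mu s$. □

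## 4. Main Results of Range Stability Analysis

*4.1. Affine dependence suffices*

**Theorem 1.** *System (1) is stable on $\mathcal I$ if and only if there is a change of variables $T$ such that a CDDS with symbol $TMT^{-1}$ passes the affine test on $\mathcal I$.*

*Proof.* Only necessity needs proof, so let (1) be stable on $\mathcal I$.

*Step 1: one matrix serves all frequencies with the same phase.* Fix $|\zeta|=1$. We claim that $0$ is not in the convex hull of the matrices $(\xi-r_2x)(\xi-r_1x)^*$ with $(\zeta,\xi,x)\in\mathcal K(M)$.

Suppose it is, and absorb the weights into the vectors. Terms with $x=0$ are nonzero and positive semidefinite, so some terms have $x\ne0$. Collect the latter as the columns of $\Xi$ and $X\neq0$, and their frequencies in a diagonal matrix $\Theta$. Then $iX\Theta=M(\zeta)\Xi$, and $(\Xi-r_2X)(\Xi-r_1X)^*$ is Hermitian and negative semidefinite.

Write $\Xi=\frac{r_1+r_2}2X+\frac{r_2-r_1}2E$. The last property becomes
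$$EX^*=XE^*,\qquad EE^*\preceq XX^*.$$
Thus $X^*u\mapsto E^*u$ is a well-defined symmetric contraction. By Lemma 1(c), $\Xi=XR$ for a Hermitian $R$ with $r_1I\preceq R\preceq r_2I$. Hence
$$M(\zeta)X=iX\Theta R^{-1}.$$
The matrix $\Theta R^{-1}$ is similar to $R^{-1/2}\Theta R^{-1/2}$. It is therefore diagonalizable and has an eigenvector $g$ with $Xg\ne0$. By Lemma 1(d), its eigenvalue is $\omega=\theta/r$ with $e^{-i\theta}=\zeta$ and $r\in\mathcal I$. Then $(i\omega,e^{-i\omega r})$ is a root, contrary to stability. The claim follows.

Strict separation now gives a matrix satisfying (7) at this $\zeta$. By compactness of $\mathcal K(M)$, it does so at all nearby $\zeta$. A partition of unity and uniform approximation produce a Laurent polynomial multiplier $\Pi$, which we take real.

*Step 2: a change of variables makes the multiplier causal.* Factor $\Pi=T^*N$ by Lemma 1(e). The substitution $(\xi,x)\mapsto(T\xi,Tx)$ shows that $\widetilde\Pi=NT^{-1}$ is a multiplier of $\widetilde M=TMT^{-1}$. Its entries lie in $\mathcal R$, so
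$$\widetilde\Pi(\zeta)=\widetilde\Pi(1)+(1-\zeta)K(\zeta)$$
with $K$ over $\mathcal R$.

*Step 3: the delay channels.* Realize $\mathbf{Col}(\widetilde M,\widetilde\Pi,K\widetilde M)$ as $F_0+\zeta C_0(I-\zeta A_0)^{-1}B_0$ with $\rho(A_0)<1$. Define the new system by
$$A_4=\begin{bmatrix}B_0\\F_0\end{bmatrix},\qquad A_5=\begin{bmatrix}A_0&0\\C_0&0\end{bmatrix},\qquad A_1=E_1A_4,\qquad A_2=E_1A_5 .$$
Here $E_1,E_2,E_3$ select the blocks $\widetilde M,\widetilde\Pi,K\widetilde M$ of $(I-\zeta A_5)^{-1}A_4$. This system has symbol $\widetilde M$ and $\rho(A_5)<1$. Put
$$Y=E_2a-r_2\big(\widetilde\Pi(1)x+E_3W_0\big),\qquad q_j=(\xi-r_jx)^\top Y\quad(j=1,2).$$

At a harmonic point,
$$E_3W_0=Kx\;i\theta\!\int_{-1}^0e^{i\theta\sigma}d\sigma=(1-\zeta)Kx,$$
so $Y=\widetilde\Pi(\zeta)(\xi-r_2x)$. There $q_1=Q_{\widetilde\Pi}$, which gives (i) of Lemma 2 for $q_1$. This bound forces $|\xi-r_2x|\ge c\,|(\xi,x)|$ for some $c>0$. Since $\operatorname{He}\widetilde\Pi\succ0$, property (i) follows for $q_2$ as well.

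Property (ii) is immediate. Property (iii) follows from $(r_2-r)q_1+(r-r_1)q_2=(r_2-r_1)(\xi-rx)^\top Y$. Lemma 2 completes the proof. □

**Remark 1.** The affine test is the setting $\lambda_1=1$, $\lambda_2=\lambda_3=0$ used in the experiments of Feng & Nguang (2018). The representation depends on $\mathcal I$, but not on the unknown $r$. We give no bound on $d$ or on the degree of $T$, and we do not claim that the original representation passes.

*4.2. A root-by-root criterion for constant matrices*

Let $\mathcal Z(\mathcal I)$ be the set of all roots of all members of $\mathcal C$. It depends only on the range.

**Theorem 2.** *System (1) has a representation that passes the constant test on $\mathcal I$ if and only if each of its roots lies in $\mathcal Z(\mathcal I)$.*

*Proof.* Necessity follows from Lemma 3. We prove sufficiency.

*Step 1: a seminorm.* Consider quadruples $(A,B,C,D)$ over $\mathcal R_{\mathbb C}$ with scalar input and output, where $A$ is stable on $\mathcal I$ and may be empty. Say that such a quadruple has *gain* $\gamma>0$ if, for some constant $\Pi$ and some $\epsilon>0$,
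$$Q_\Pi+\gamma^2|u|^2-|C\xi+Du|^2\ge\epsilon(|\xi|^2+|x|^2)\quad\text{whenever }i\theta x=A\xi+Bu.\tag{10}$$
All coefficients are evaluated at $e^{-i\theta}$.

Taking $u=0$ shows that (10) implies $A\in\mathcal C$; the points with $x=0$ are reached by letting $\theta\to\infty$ with $e^{-i\theta}$ fixed. The same limit with $\xi=0$ gives $|D|\le\gamma$ on the circle, hence on the disc.

Conversely, let $A\in\mathcal C$, and let $2\epsilon$ be the minimum of $Q_\Pi$ on $\mathcal K(A)$. For large $k$, the inequality $Q_\Pi+k|u|^2\ge\epsilon(|\xi|^2+|x|^2)$ holds under the constraint in (10). Otherwise normalized counterexamples would have $u\to0$ and would accumulate at a point of $\mathcal K(A)$ with $Q_\Pi\le\epsilon$. Scaling $\Pi$ then gives (10) for some $\gamma$.

Let $\mathcal A$ be the set of functions $D+C(sI-A)^{-1}B$ of $(s,\zeta)$ with $A\in\mathcal C$. For $f\in\mathcal A$, let $\|f\|$ be the infimum of the gains of its realizations.

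Series and parallel connections have block triangular state matrices, which are stable. Adding the two inequalities (10) with weights $\gamma_2^2$ and $1$ shows that a series connection has gain $\gamma_1\gamma_2$. The weights $(\gamma_1+\gamma_2)/\gamma_j$ and the Cauchy–Schwarz inequality show that a parallel connection has gain $\gamma_1+\gamma_2$. Hence $\mathcal A$ is a commutative algebra with a submultiplicative seminorm, and $\|1\|=1$. It contains $\mathcal R_{\mathbb C}$. It also contains $p=1/(s+1)$, since $\Pi=1$ is a multiplier of $-1$.

*Step 2: an approximate inverse.* Put
$$f=\det\big(I-p(M+I)\big)=p^n\det(sI-M)\in\mathcal A.$$
Suppose that a character $\chi$ of the Hausdorff completion of $\mathcal A$ vanishes at $f$. On $\mathcal R_{\mathbb C}$ it is evaluation at $\zeta_0=\chi(\zeta)$, and $|\zeta_0|\le1$. Since $\chi(f)=0$, we have $\chi(p)\ne0$, and $(s_0,\zeta_0)$ is a root of $M$ for $s_0=1/\chi(p)-1$.

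By hypothesis this is also a root of some $A\in\mathcal C$. Apply $\chi$ entrywise to
$$pI=\big(I-p(A+I)\big)(sI-A)^{-1}.$$
The left side becomes invertible, while the first factor on the right becomes singular. So no such character exists. By Gelfand's theorem, $f$ is invertible in the completion. Hence there is $g\in\mathcal A$ such that $e=1-gf$ satisfies $\|e\|<1$.

*Step 3: the exact inverse.* Realize $e$ by a quadruple $(A,B,C,D)$ of gain $\gamma<1$. For $0\le t\le1$, the feedback $u=t(C\xi+Du)$ gives the state matrix
$$A^{(t)}=A+tB(1-tD)^{-1}C$$
over $\mathcal R_{\mathbb C}$. By (10), the same $\Pi$ is a multiplier of every $A^{(t)}$. No imaginary root appears along this path, so $A^{(1)}\in\mathcal C$. Thus $(1-e)^{-1}\in\mathcal A$, and $1/f=g(1-e)^{-1}\in\mathcal A$.

Every entry of $(sI-M)^{-1}=pf^{-1}\operatorname{adj}(I-p(M+I))$ now belongs to $\mathcal A$. A diagonal sum of their realizations gives (5) over $\mathcal R_{\mathbb C}$; the feedthrough vanishes, as is seen by letting $s\to\infty$. Write its state matrix as $M'+iM''\in\mathcal C$ with $M',M''$ over $\mathcal R$. Separating real and imaginary coefficients gives (5) over $\mathcal R$ with
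$$\widetilde M=\begin{bmatrix}M'&-M''\\M''&M'\end{bmatrix}.$$
This matrix is similar to $(M'+iM'')\oplus(M'-iM'')$ through a constant matrix, so it lies in $\mathcal C$. Lemma 3 completes the proof. □

*4.3. An obstruction valid in every representation*

The following inequality restricts $\mathcal Z(\mathcal I)$.

**Lemma 5.** *Let $\operatorname{Re}\mu>0$, $\varphi(s)=e^{-r_1s}\psi_\mu(s)$ and $\tau=r_1+\tau_\mu$, and assume that $\sup\tau<r_2$. If $\operatorname{Re}s_0>0$, $0<\kappa<1$ and $(\kappa s_0,\varphi(s_0))\in\mathcal Z(\mathcal I)$, then*
$$\frac\kappa{1-\kappa}\le\Big\langle\frac\tau{r_2-\tau}\Big\rangle_{s_0}.\tag{11}$$

*Proof.* Let the given point be a root of $A\in\mathcal C$, with constant multiplier $\Pi$, and put $H=\operatorname{He}\Pi$.

For $0\le t\le1$, every number $r_1+t\tau_\mu(\omega)$ lies in $\mathcal I$. By stability, $\det\big(i\omega I-A(e^{-i\omega(r_1+t\tau_\mu(\omega))})\big)/(i\omega+1)^{\dim A}$ never vanishes. Its winding number is zero at $t=0$, hence also at $t=1$. Therefore $sI-A(\varphi(s))$ is invertible on $\operatorname{Re}s\ge0$.

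Choose $e$ with $A(\varphi(s_0))e=\kappa s_0e$ and $e^*He=1$. The function
$$v(s)=A(\varphi(s))\big(sI-A(\varphi(s))\big)^{-1}e$$
is bounded and holomorphic on $\operatorname{Re}s\ge0$, and $v(s_0)=\kappa e/(1-\kappa)$.

At $s=i\omega$, the vectors $\xi=e+v$ and $x=v/\tau$ satisfy (6) for $A$, with $\theta=\omega\tau$. Put $\alpha_1=\tau-r_1$ and $\alpha_2=r_2-\tau$. Then $\xi-r_1x=e+\alpha_1x$ and $\xi-r_2x=e-\alpha_2x$, so
$$\begin{aligned}0<Q_\Pi&=1-(\alpha_1+\alpha_2)\operatorname{Re}e^*\Pi x+\alpha_1\big(2\operatorname{Re}e^*Hx-\alpha_2x^*Hx\big)\\&\le1-(\alpha_1+\alpha_2)\operatorname{Re}e^*\Pi x+\alpha_1/\alpha_2 .\end{aligned}$$
Hence $\operatorname{Re}e^*\Pi x<1/\alpha_2$, that is, $\operatorname{Re}e^*\Pi v(i\omega)<\tau/(r_2-\tau)$. Taking Poisson means at $s_0$ gives (11). □

**Theorem 3.** *For all $0<r_1<r_2$ there is a system (1) with $n=\nu=1$ that is stable on $[0,r_2]$, and none of whose representations passes the constant test on $[r_1,r_2]$.*

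*Proof.* By scaling time, take $r_2=1$. For small $\varepsilon>0$, put $k=1-\varepsilon$ and $c=2k+\varepsilon^2$. Consider
$$\frac d{dt}\big[y(t)+ky(t-r)\big]=2ky(t)-cy(t-r).\tag{12}$$
With $x(t)=y(t)+ky(t-r)$, this is a system (1) with symbol $M_\varepsilon(\zeta)=(2k-c\zeta)/(1+k\zeta)$.

We have $M_\varepsilon(1)<0$. A root $(i\omega,\zeta)$ has $\zeta=(2k-i\omega)/(c+ik\omega)$, and $|\zeta|=1$ means $\omega^2=(c^2-4k^2)/(1-k^2)=2\varepsilon+O(\varepsilon^2)$. Stability is therefore first lost at the delay
$$\frac1\omega\Big(\arctan\frac\omega{2k}+\arctan\frac{k\omega}c\Big)=1+\frac\varepsilon3+O(\varepsilon^2)>1.\tag{13}$$

In Lemma 5, choose a real $\mu>0$ with $\tau(0)=r_1+2\mu<1$. The function $g=\tau/(1-\tau)$ is even and strictly decreasing in $|\omega|$. For real $s_0>0$ this gives
$$\langle g\rangle_{s_0}\le g(0)-\frac2\pi\big(g(0)-g(1)\big)\arctan s_0 .$$
On the other hand, $\varphi(s_0)=\exp(-\tau(0)s_0+O(s_0^3))$. Put $M_0(\zeta)=2(1-\zeta)/(1+\zeta)$ and $\kappa_\varepsilon=M_\varepsilon(\varphi(s_0))/s_0$ for $\varepsilon\ge0$. Then
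$$\kappa_0=\tau(0)+O(s_0^2),\qquad\frac{\kappa_0}{1-\kappa_0}=g(0)+O(s_0^2).$$
Fix $s_0$ so small that $\kappa_0\in(0,1)$ violates (11). By continuity, so does $\kappa_\varepsilon$ for all small $\varepsilon>0$. The root $(\kappa_\varepsilon s_0,\varphi(s_0))$ of (12) thus lies outside $\mathcal Z(\mathcal I)$, and Theorem 2 applies. □

**Remark 2.** The neutral term is not the cause. A Taylor polynomial of $M_\varepsilon$ of high degree is still stable on $[0,1]$ and still violates (11). It is the symbol of a scalar retarded equation with delays $r,2r,\dots$, which has the form (1) with $A_5$ nilpotent.

**Remark 3.** The dissipative conditions of Feng & Nguang (2018) imply (3)–(4), so Theorem 3 applies to them for every supply rate that they admit. The word "constant" refers to the normalization (2), in which $S$ carries a factor $r$. We make no claim about other normalizations, or about representations with distributed terms.

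*4.4. The delay margin attainable with constant matrices*

Assume that $M(1)$ is Hurwitz, that is, (1) is stable at zero delay. Let $r_{\rm m}\in(0,\infty]$ be its delay margin, the first delay at which stability fails. Let $r_{\rm c}$ be the supremum of those $r_2$ such that, for every $r_1\in(0,r_2)$, some representation passes the constant test on $[r_1,r_2]$. We use the conventions $\sup\varnothing=0$ and $\inf\varnothing=\infty$.

**Theorem 4.** *If $M(1)$ is Hurwitz, then*
$$r_{\rm c}=\min\Big\{r_{\rm m},\ \inf\operatorname{Re}\frac{2\log(1+\mu s)}s\Big\},\tag{14}$$
*where the infimum is over all $s,\mu$ satisfying*
$$\operatorname{Re}s>0,\qquad\operatorname{Re}\mu>0,\qquad\det\Big(sI-M\Big(\frac{1-\bar\mu s}{1+\mu s}\Big)\Big)=0.\tag{15}$$

Thus $r_{\rm c}$ is read off from the unstable eigenvalues of the finite-dimensional systems obtained by replacing the delay with a first-order all-pass function.

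*Proof.* Denote the right side of (14) by $r_*$.

*Upper bound.* Clearly $r_{\rm c}\le r_{\rm m}$. Let $(s,\mu_0)$ satisfy (15), and let $r_2>\Lambda(s,\mu_0)$. For small $r_1$, put $\kappa=\sqrt{r_1}$. By Lemma 4(b), there is $\mu$ with $\psi_\mu(s)=e^{\kappa s}\psi_{\mu_0}(s)$, and $\mu\to\mu_0$ as $r_1\to0$.

Use Lemma 5 with $\kappa\mu$ in place of $\mu$ and with $s_0=s/\kappa$. Then $(\kappa s_0,\varphi(s_0))=(s,\psi_{\mu_0}(s))$ is a root of $M$. Lemma 4(a) gives $\sup\tau=O(\kappa)$ and $\langle\tau\rangle_{s_0}=\kappa^2+\kappa\Lambda(s,\mu)$. If some representation passed on $[r_1,r_2]$, then (11) would give
$$\frac1{1-\kappa}\le\frac{\kappa+\Lambda(s,\mu)}{r_2-O(\kappa)} .$$
This is false for small $r_1$. Hence $r_{\rm c}\le r_*$.

*Lower bound.* Let $0<r_1<r_2<r_*$. By Theorem 2, it suffices to place each root of $M$ on the graph of a scalar member of $\mathcal C$. Consider
$$m(\zeta)=\frac{t\,h(\zeta)-\alpha}{c\,r_2},\qquad h\in\mathcal H,\quad0\le t<1,\quad\alpha>0,\quad\operatorname{Re}c=1.\tag{16}$$
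On $\mathcal K(m)$ we have $\operatorname{Re}\bar\xi c(\xi-r_2x)\ge(1-t)|\xi|^2$. For $\theta\ne0$ this follows from (9). For $\theta=0$ we have $\xi=0$, and the case $x=0$ is clear. The identity
$$r_2Q_c=(r_2-r_1)\operatorname{Re}\bar\xi c(\xi-r_2x)+r_1|\xi-r_2x|^2\tag{17}$$
shows that $c$ is a multiplier, whatever the value of $r_1\in(0,r_2)$. So $m$ has no imaginary root at any delay in $(0,r_2]$. Since $\operatorname{Re}m(1)<0$, it is stable there, and $m\in\mathcal C$.

Let $(s_0,\zeta_0)$ be a root of $M$. We choose the parameters in (16) so that $m(\zeta_0)=s_0$.

If $s_0=0$, then $\zeta_0\ne1$. Take $h=(1-\bar\zeta_0)(1-\zeta)/2$, $t=1/2$, $\alpha=th(\zeta_0)$ and $c=1$.

If $s_0\ne0$, a suitable $c$ exists as soon as $\operatorname{Re}[(th(\zeta_0)-\alpha)/s_0]=r_2$. For $\operatorname{Re}s_0<0$ this can be achieved with $t=0$. For $\operatorname{Re}s_0\ge0$ it can be achieved with small $\alpha$, provided that some $h\in\mathcal H$ has $\operatorname{Re}[h(\zeta_0)/s_0]>r_2$. By Lemma 4(c), it remains to find $\beta$ with
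$$\operatorname{Re}\big[h_\beta(\zeta_0)/s_0\big]>r_2.\tag{18}$$
Here $\zeta_0\ne1$, because $M(1)$ is Hurwitz. There are four cases.

1. *$\operatorname{Re}s_0>0$ and $|\zeta_0|<1$.* By Lemma 4(b) and (d), the left side of (18) is at least $r_*$ for some $\beta$.

2. *$\operatorname{Re}s_0=0$ and $|\zeta_0|<1$.* The function $\det(s_0I-M(\zeta))$ is nonzero at $\zeta=1$. Rouché's theorem therefore gives roots $(s_j,\zeta_j)\to(s_0,\zeta_0)$ with $\operatorname{Re}s_j>0$. Choose $\beta_j$ as in case 1. Near $\zeta_0$, and uniformly in $\beta$, the function $\operatorname{Re}h_\beta$ is bounded above, while $\operatorname{Im}h_\beta$ is bounded and continuous. Since $0<\operatorname{Re}(1/s_j)\to0$, we get $\liminf_j\operatorname{Re}[h_{\beta_j}(\zeta_0)/s_0]\ge r_*$.

3. *$\operatorname{Re}s_0>0$ and $\zeta_0=e^{-i\theta}$ with $0<\theta<2\pi$.* The left side of (18) tends to $+\infty$ as $\beta\to\theta$.

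4. *$s_0=i\omega$ and $\zeta_0=e^{-i\theta}$ with $0<\theta<2\pi$.* Here $\operatorname{Im}h_\beta(\zeta_0)$ equals $\theta$ for $\beta>\theta$, and $\theta-2\pi$ for $\beta<\theta$. Choose the value with the sign of $\omega$. The left side of (18) is then a positive delay at which (1) has the root $i\omega$, so it is at least $r_{\rm m}$.

This proves (18), and hence $r_{\rm c}\ge r_*$. □

## 5. Examples

*5.1. A loss caused by the representation*

Consider $\dot x(t)=-x(t-r)$, for which $M=-\zeta$ and $r_{\rm m}=\pi/2$. A real constant multiplier is a positive number. For $r_2<\pi/2$, Lemma 3 therefore shows that the given representation passes the constant test exactly when
$$\theta^2-(r_1+r_2)\,\theta\sin\theta+r_1r_2>0\quad\text{for all real }\theta .$$
This holds for every $r_1\in(0,r_2)$ if and only if $r_2\le1$. Necessity follows by letting $r_1\to0$, and sufficiency from (17). In this representation, no Legendre order raises the certified margin above $1$.

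Nevertheless $r_{\rm c}=\pi/2$. By Theorem 4 and Lemma 4(d) with $\beta=\pi$, it suffices to show that
$$u(s)=\operatorname{Re}\Big[\frac2s\log\frac2{1-s}\Big]\ge\frac\pi2\qquad(\operatorname{Re}s>0,\ |s|<1).$$
The function $u$ is harmonic and bounded below, so we need only check the boundary away from $0$ and $1$. On the imaginary segment, $u(i\omega)=2\arctan(\omega)/\omega\ge\pi/2$. On the arc, for $0<\alpha\le\pi/2$,
$$u(e^{\pm i\alpha})=\big(-2\log\sin\tfrac\alpha2\big)\cos\alpha+(\pi-\alpha)\sin\alpha .$$
For $\alpha\le\pi/4$, both coefficients exceed $\pi/2$, and $\cos\alpha+\sin\alpha\ge1$. On $[\pi/4,\pi/2]$, the first term is nonnegative, and the second is concave with end values at least $\pi/2$.

*5.2. A loss caused by the system*

For system (12), take $s=2/\varepsilon$. The corresponding root has $\zeta=(2k-s)/(c+ks)=-1+\varepsilon+O(\varepsilon^2)$. Here $\mu$ is real and $1+\mu s=2/(1+\zeta)$. By (13) and (14), for all small $\varepsilon$,
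$$r_{\rm m}>1,\qquad r_{\rm c}\le\varepsilon\log(3/\varepsilon).$$
So the ratio $r_{\rm c}/r_{\rm m}$ can be arbitrarily small even when $n=\nu=1$.

More generally, suppose that $M(1)$ is Hurwitz and $A_1=M(0)$ has a real eigenvalue $p>0$. Taking $s=p$ and $\mu=1/p$ in (14) gives
$$r_{\rm c}\le\frac{2\log2}{p}.$$
The constant is sharp. For $r_2<2\log2/p$, Lemma 4(c) with $\beta=\pi$ supplies a real symbol (16) with $c=1$ and $m(0)=p$. By contrast, true delay margins can approach the bound $2/p$ of Middleton & Miller (2007), as (12) shows.

## 6. Conclusion

For range stability with one pointwise delay, and with the representation and the Legendre order free, the functional of Feng and Nguang needs degree exactly one in the delay in the worst case. A failure of constant matrices can come from the representation or from the system. Theorem 2 distinguishes the two causes, and Theorem 4 measures the second for systems stable at zero delay. We have not proved an analogue of Theorem 1 for a prescribed supply rate or for distributed delays.

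## Appendix A. Proof of Lemma 2

*Choice of $S$.* Let $q_\infty(\xi,b)$ be the common restriction in (ii). Let $\theta\to\infty$ in (i), keeping $\zeta$ and $\xi$ fixed. Then $x,W_0\to0$, so $q_\infty\ge\epsilon|\xi|^2$ whenever $b=\zeta a$ with $|\zeta|=1$. By the discrete part of Lemma 1(a), $q_\infty-a^\top Sa+b^\top Sb$ is positive definite for some $S$. Setting $\xi=0$ gives $S-A_5^\top SA_5\succ0$, so $S\succ0$.

Put $p_j=q_j-a^\top Sa+b^\top Sb$. Let $\mathcal N$ be the set of unit vectors $(\xi,x,b,W_0)$ that are harmonic or have $x=0$ and $W_0=0$. This set is compact, and both $p_j$ are positive on it. Thus $p_j\ge3\delta$ on $\mathcal N$ for some $\delta>0$. Choose $0<\eta<\delta$ with $\eta|a|^2\le\delta(|\xi|^2+|b|^2)$ for all $\xi,b$, and set $U=\eta I$.

*Choice of $d$.* Identify $W$ with the vector polynomial $w$ of degree at most $d$ for which $W=\int_{-1}^0Lw\,d\sigma$. Then $W^*(\mathsf D_d\otimes I)W=\|w\|^2$, with the norm of $L^2(-1,0)$. We claim that, for all large $d$ and $j=1,2$,
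$$p_j-\delta(|x|^2+|b|^2)-\eta|a|^2+\eta\|w\|^2>0\tag{A.1}$$
at every nonzero $(\xi,x,b,W)$ such that either $(x,W)=0$ or, for some real $\theta$,
$$i\theta x=A_1\xi+A_2b,\qquad i\theta W=L(0)a-L(-1)b-\widehat LW.\tag{A.2}$$

The case $(x,W)=0$ follows from $p_j\ge3\delta$ on $\mathcal N$. Suppose there are counterexamples satisfying (A.2) with $d\to\infty$. They have $(\xi,x,b,W_0)\ne0$, and we normalize this vector to length one. Then $p_j+\eta\|w\|^2\le2\delta$, so the functions $w$ are bounded in $L^2$. Pass to a subsequence along which $j$ is fixed, the unit vectors converge, $w$ converges weakly, and $\theta$ converges in $[-\infty,\infty]$.

If $|\theta|\to\infty$, then $x\to0$. Also $W_0\to0$, because $i\theta W_0=a-b$. If $\theta$ has a finite limit, the limiting objects satisfy
$$i\theta\int_{-1}^0gw\,d\sigma=g(0)a-g(-1)b-\int_{-1}^0g'w\,d\sigma$$
for every scalar polynomial $g$, and hence for every $g\in C^1[-1,0]$. It follows that $w(\sigma)=e^{i\theta\sigma}a$ and $b=e^{-i\theta}a$, so the limit is harmonic. In both cases the limit lies in $\mathcal N$ and has $p_j\le2\delta$. This contradiction proves the claim.

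*Choice of $P$.* Fix such a $d$. Apply Lemma 1(a) to (A.1), with state $(x,W)$ and input $(\xi,b)$. It gives $P_1,P_2$ such that
$$q_j-\Psi_{P_j}-\delta(|x|^2+|b|^2)\quad\text{is positive definite},\qquad j=1,2.$$
If $q_1=q_2$, take $P_1=P_2$. Let $P(r)$ be affine with $P(r_j)=P_j$. A convex combination of the two inequalities, together with (iii), yields
$$\Psi_{P(r)}(rx,x,b,W)<-\delta(|x|^2+|b|^2)\tag{A.3}$$
for all $r\in\mathcal I$ and $(x,b,W)\ne0$. This proves (3).

*Positivity.* Fix $r\in\mathcal I$ and a real pair $(x_0,W)\ne0$. Start (1) from $x(0)=x_0$ and $y(\tau)=w(\tau/r)/r$ for $-r\le\tau<0$. Along this solution $V$ is absolutely continuous, and it tends to zero by stability. Integrating $r\dot V\le\Psi_{P(r)}$ and using (A.3) gives
$$V(0)\ge\delta\|w\|^2+\frac\delta r\int_0^\infty|x(t)|^2dt .$$
By (2), $V(0)$ equals the quadratic form of $P(r)+[\mathsf O_n\oplus(\mathsf D_d\otimes S)]$ at $(x_0,W)$, plus $\eta\int_{-1}^0(1+\sigma)|w|^2d\sigma$. That quadratic form is therefore at least
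$$(\delta-\eta)\|w\|^2+\frac\delta r\int_0^\infty|x(t)|^2dt>0 .$$
This proves (4). □

## References

Bajodek, M., Seuret, A., & Gouaisbaut, F. 2022. On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation. arXiv:2207.08423.

Balakrishnan, V., & Vandenberghe, L. 2003. Semidefinite programming duality and linear time-invariant systems. *IEEE Transactions on Automatic Control*, **48**(1), 30–41.

Blanchini, F., Casagrande, D., Miani, S., & Viaro, U. 2010. Stable LPV realization of parametric transfer functions and its application to gain-scheduling control design. *IEEE Transactions on Automatic Control*, **55**(10), 2271–2281.

Bliman, P.-A. 2004. An existence result for polynomial solutions of parameter-dependent LMIs. *Systems & Control Letters*, **51**, 165–169.

Clancey, K., & Gohberg, I. 1981. *Factorization of Matrix Functions and Singular Integral Operators*. Birkhäuser.

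Dasgupta, S., Chockalingam, G., Anderson, B. D. O., & Fu, M. 1994. Lyapunov functions for uncertain systems with applications to the stability of time varying systems. *IEEE Transactions on Circuits and Systems I*, **41**(2), 93–106.

Feng, Q., & Nguang, S. K. 2018. Dissipative delay range analysis of coupled differential-difference delay systems with distributed delays. arXiv:1804.05935.

Gahinet, P., & Apkarian, P. 1994. A linear matrix inequality approach to $H_\infty$ control. *International Journal of Robust and Nonlinear Control*, **4**(4), 421–448.

Gu, K., & Liu, Y. 2009. Lyapunov–Krasovskii functional for uniform stability of coupled differential-functional equations. *Automatica*, **45**(3), 798–804.

Hale, J. K., & Verduyn Lunel, S. M. 1993. *Introduction to Functional Differential Equations*. Springer.

Hespanha, J. P., & Morse, A. S. 2002. Switching between stabilizing controllers. *Automatica*, **38**(11), 1905–1917.

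Horn, R. A., & Johnson, C. R. 1985. *Matrix Analysis*. Cambridge University Press.

Krein, M. G. 1947. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications, I. *Matematicheskii Sbornik*, **20**, 431–495.

Meinsma, G., Shrivastava, Y., & Fu, M. 1997. A dual formulation of mixed $\mu$ and on the losslessness of $(D,G)$ scaling. *IEEE Transactions on Automatic Control*, **42**(7), 1032–1036.

Middleton, R. H., & Miller, D. E. 2007. On the achievable delay margin using LTI control for unstable plants. *IEEE Transactions on Automatic Control*, **52**(7), 1194–1207.

Rantzer, A. 1996. On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters*, **28**(1), 7–10.

Rekasius, Z. V. 1980. A stability test for systems with delays. *Proceedings of the Joint Automatic Control Conference*.

Seiler, P., Topcu, U., Packard, A., & Balas, G. 2009. Parameter-dependent Lyapunov functions for linear systems with constant uncertainties. *IEEE Transactions on Automatic Control*, **54**(10).

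Seuret, A., & Gouaisbaut, F. 2015. Hierarchy of LMI conditions for the stability analysis of time-delay systems. *Systems & Control Letters*, **81**, 1–7.

Zhang, X., Tsiotras, P., & Iwasaki, T. 2010. Lyapunov-based exact stability analysis and synthesis for linear single-parameter dependent systems. *International Journal of Control*, **83**(9), 1823–1838.
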